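\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\id{\mathit{Id}}
\def\dls{\sqsubseteq}
\def\dld{\mbox{$\cal DLFD$}}

\begin{document}
\pagestyle{plain}

\title{Finite Implication of Unary PFDs over\\ Tree Schemas Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that finite logical implication for well-typed unary path functional
dependencies (PFDs) is EXPTIME-complete over class schemas with single
inheritance, no redeclared features and no Boolean constructors. Smallest finite
countermodels have triply exponential size in the worst case. Allowing either
multiple inheritance or redeclaration makes the problem undecidable.
\end{abstract}

Toman and Weddell \cite{TW14} proved that finite implication in the description
logic \dld\ is undecidable, and observed that their reduction needs only unary
dependencies. However, it also uses Boolean concepts, and its dependencies
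compare objects of different classes. As a footnote there explains, such
comparisons can be simulated by common superclasses, which gives some classes two
parents. We ask whether unary PFDs remain undecidable without this help.

They do not. When no class has two parents and no feature is redeclared, finite
implication is decidable in exponential time. This covers the unary case of the
inheritance-free model of Weddell \cite{W92}, for which Ito and Weddell
\cite{IW94} decided unrestricted implication and showed that the axioms are
incomplete for finite databases. The bound is optimal even with no concepts and
two features, a case in which unrestricted implication is in PTIME.

The closest decidability results we know for finite models concern relational
functional dependencies with unary inclusion dependencies \cite{CKV90}, which have
no paths, and unary and binary path keys in guarded two-variable logic with
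counting \cite{KP17}, where every right-hand side is $\id$. Here both sides of a
dependency may be arbitrary well-typed paths through a cyclic schema.

\section{Preliminaries}

\begin{definition}[Schemas and PFDs]
An \emph{interpretation} has a nonempty domain $\Delta$ of objects. It interprets
concept names by subsets of $\Delta$ and features by total functions on $\Delta$.
A \emph{path} $p$ is a word of features, with $\id$ the empty word, and $x.p$ is
the result of applying these features to $x$ from left to right. Objects $x,y$
\emph{agree on} $p$ if $x.p=y.p$; the classes of this equivalence are the
\emph{$p$-classes}. For concept names $A,B$, we use three kinds of \dld\
constraints.
\begin{itemize}
\item A \emph{subclass constraint} $A\dls B$ says that $A$ is a subset of $B$. We
call $B$ a \emph{parent} of $A$.
\item A \emph{declaration} $A\dls\forall f.B$ of $f$ at $A$, with \emph{range}
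$B$, says that $f$ maps $A$ into $B$.
\item A \emph{PFD} $A\dls A:p_1,\ldots,p_k\to q$ with $k\ge1$, abbreviated
$A:p_1,\ldots,p_k\to q$, says that objects of $A$ agreeing on every $p_i$ agree
on $q$. It is \emph{unary} if $k=1$.
\end{itemize}
A \emph{schema} is a finite set of subclass constraints and declarations. A path
$f_1.\cdots.f_m$ is \emph{well-typed at} $A_0$ if there are $A_1,\ldots,A_m$ such
that each $f_i$ is declared, with range $A_i$, at $A_{i-1}$ or at one of its
ancestors. All paths in a PFD on $A$ are required to be well-typed at $A$.

Given a schema, a finite set $\Sigma$ of PFDs (the \emph{premises}) and a PFD
$\sigma$ (the \emph{query}), a \emph{countermodel} is a finite interpretation that
satisfies the schema and $\Sigma$ and violates $\sigma$. The \emph{finite
implication problem} asks whether no countermodel exists.
\end{definition}

\begin{definition}[Tree Schemas]
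A \emph{tree schema} is a schema in which
\begin{enumerate}
\item the parent relation is acyclic and each name has at most one parent, and
\item each feature has at most one declaration in each tree of the resulting
forest.
\end{enumerate}
\end{definition}

Ranges are unrestricted, so features may form cycles. The simplest tree schema has
one name $A$ and declares $A\dls\forall f.A$ for every feature $f$. A countermodel
can then be cut down to $A$, so we may assume $A=\Delta$. We call this case
\emph{concept-free} and omit $A$ from its PFDs. We write $p\leftrightarrow q$ for
the pair $p\to q$, $q\to p$.

\section{Decidability}\label{s:dec}

Fix a tree schema, unary premises $\Sigma$, and a query $\sigma$ of any arity. The
main step is to pass from objects to sets of objects, which turns every unary PFD
into an inclusion between two images. The underlying duality between finite sets
and their power sets is classical. Inclusions between images can then be handled by
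counting, in the manner developed for description logics with number restrictions
in \cite{Cal96,LST05}.

\paragraph{Removing the hierarchy.}
Form a directed multigraph whose vertices are the concept names, with an arrow from
$A$ to $B$ for each constraint $A\dls B$ and each declaration
$A\dls\forall f.B$. A \emph{structure} $D$ assigns a finite set $D_A$ to each vertex
and a total function $D_A\to D_B$ to each arrow from $A$ to $B$. PFDs made of graph
paths are read in structures as they are in interpretations.

A path $p$ that is well-typed at $A$ determines a graph path $\hat p$ from $A$: for
each feature in turn, climb to the name at which it is declared and follow the
arrow of the declaration. Replace each $p$ by $\hat p$ in $\Sigma$ and $\sigma$,
and add the premise $A:e\to\id$ for each subclass arrow $e$ leaving $A$. Call a
structure \emph{refuting} if it satisfies these premises and violates the query.

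A countermodel gives a refuting structure, with inclusion maps and restrictions of
features as its functions. Conversely, let $D$ be refuting. Let $\Delta$ be the
disjoint union of the sets at the roots of the forest, and let
$j_A:D_A\to\Delta$ be the composite of the subclass arrows from $A$ to its root.
The added premises make $j_A$ injective. Interpret $A$ by $j_A(D_A)$. For a
declaration $A\dls\forall f.B$ with arrow $e$, put $j_A(x).f=j_B(x.e)$. These
definitions do not conflict, since different declarations of $f$ lie in different
trees. Let $f$ be the identity elsewhere. The schema now holds, and
$j_A(x).p=j_B(x.\hat p)$ whenever $\hat p$ leads from $A$ to $B$. By injectivity,
every PFD keeps its truth value. We obtain a countermodel with at most
$\sum_A|D_A|$ objects.

\paragraph{Reversing the arrows.}
A \emph{dual structure} $I$ assigns a finite set $I_A$ of \emph{points} to each
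vertex, and a \emph{partial} function $e^*$ from $I_B$ to $I_A$ to each arrow $e$
from $A$ to $B$. For a graph path $p$ from $A$, define $[p]\subseteq I_A$ by
$$[\id_A]=I_A,\qquad [e.p]=e^*([p]).$$
We say that $I$ satisfies $A:p_1,\ldots,p_k\to q$ if
$[q]\subseteq[p_1]\cup\cdots\cup[p_k]$, and define \emph{refuting} as before. There
are translations in both directions.
\begin{enumerate}
\item Given a dual structure $I$, let $2^I$ be the structure whose objects at $A$
are the subsets of $I_A$, with $Y.e=(e^*)^{-1}(Y)$. Then $Y.p$ is the preimage of
$Y$ under a partial function with image $[p]$. So $Y$ and $Y'$ agree on $p$ exactly
when $Y\cap[p]=Y'\cap[p]$. If $[q]\subseteq\bigcup_i[p_i]$, the PFD therefore holds
in $2^I$. Otherwise it is violated by $\emptyset$ and $\{v\}$, for any
$v\in[q]\setminus\bigcup_i[p_i]$.

\item Given a structure $D$, let $D^*$ be the dual structure whose points at $A$
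are the nonempty proper subsets of $D_A$. Put $e^*(Y)=\{x:x.e\in Y\}$ if this set
is nonempty and proper, and leave $e^*(Y)$ undefined otherwise. A set with a
nonempty proper preimage is itself nonempty and proper. Hence, by induction on $p$,
the set $[p]$ consists of the nonempty proper subsets that are unions of
$p$-classes.

If $D$ satisfies $A:p\to q$, every union of $q$-classes is a union of $p$-classes,
so $[q]\subseteq[p]$. If $x,y$ violate $A:p_1,\ldots,p_k\to q$, then the $q$-class
of $x$ omits $y$, so it lies in $[q]$ and in no $[p_i]$.
\end{enumerate}
We have proved the following.

\begin{lemma}\label{l:dual}
$I$ and $2^I$ satisfy the same PFDs. $D$ and $D^*$ satisfy the same unary PFDs, and
$D^*$ violates every PFD that $D$ violates. Hence, for a tree schema and unary
premises, a countermodel exists if and only if a refuting dual structure exists.
\end{lemma}

\paragraph{Counting points.}
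Let $n$ be the total size of the graph and the translated PFDs; it is polynomial in
the size of the input. Let $P_A$ consist of $\id_A$ and all suffixes of paths in
these PFDs that start at $A$. Thus $|P_A|\le n$. A \emph{type} at $A$ is a set
$t\subseteq P_A$ such that $\id_A\in t$ and, for every premise $A:p\to q$, if
$q\in t$ then $p\in t$. For an arrow $e$ from $A$ to $B$, an \emph{$e$-support} of
$t$ is a set $R$ of at most $n$ types at $B$ such that
$$e.p\in t\iff p\in{\textstyle\bigcup R}\qquad\mbox{for all }e.p\in P_A.$$
Take a nonnegative unknown $x_t$ for each type and a nonnegative unknown
$z_{e,t,R}$ for each $e$-support $R$ of $t$. Writing the query as
$C:p_1,\ldots,p_k\to q$, consider the system
\begin{align}
\textstyle\sum_R z_{e,t,R}&=x_t
  &&\mbox{for each arrow $e$ and type $t$ at its source,}\label{e:1}\\
\textstyle\sum_t\sum_{R\ni s} z_{e,t,R}&\le x_s
  &&\mbox{for each arrow $e$ and type $s$ at its target,}\label{e:2}\\
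\textstyle\sum_{t\in V}x_t&\ge1,\label{e:3}
\end{align}
where $V$ is the set of types at $C$ that contain $q$ and no $p_i$.

A refuting dual structure gives an integer solution. Each point $v\in I_A$ has the
type $\{p\in P_A:v\in[p]\}$; let $x_t$ count the points of type $t$. Fix an arrow
$e$ leaving $A$. For each path $e.p$ in the type of $v$, choose an $e^*$-preimage of
$v$ in $[p]$. The types of the chosen points form an $e$-support of the type of
$v$. Let $z_{e,t,R}$ count the points of type $t$ whose support so obtained is $R$.
Then (\ref{e:1}) and (\ref{e:3}) are immediate, and (\ref{e:2}) holds because
distinct points have disjoint sets of preimages.

Conversely, take an integer solution and create $x_t$ points labelled $t$, for each
$t$. For each arrow $e$, use (\ref{e:1}) to assign supports to the points at its
source, giving $R$ to $z_{e,t,R}$ of the points labelled $t$. For each such point
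$v$ and each $s$ in its support, select a point labelled $s$ and let $e^*$ send it
to $v$. By (\ref{e:2}), the points selected for $e$ can all be distinct. Leave
$e^*$ undefined elsewhere. By induction on $p\in P_A$, using the definition of a
support, $[p]$ is the set of points whose label contains $p$. So the premises hold,
and (\ref{e:3}) refutes the query.

The system has size $2^{O(n^2)}$. Solvability of linear inequalities over the
rationals is decidable in polynomial time, and a solvable system has a solution of
polynomial bit length \cite{Sch86}. Multiplying by a common denominator preserves
(\ref{e:1})--(\ref{e:3}). It yields a refuting dual structure $I$ with
$2^{2^{O(n^2)}}$ points, and $2^I$ is larger by one exponential. Together with
Lemma~\ref{l:dual}, this gives the upper bounds.

\begin{theorem}\label{t:upper}
Over tree schemas, finite implication of a PFD by unary PFDs is in EXPTIME. If an
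input of size $N$ has a countermodel, it has one with at most
$2^{2^{2^{N^{O(1)}}}}$ objects.
\end{theorem}

\section{Hardness}\label{s:hard}

We now prove a matching lower bound for concept-free PFDs. A dual structure is then
a single finite set $I$ with a partial function $f^*$ for each feature. Although a
unary PFD relates only two subsets of $I$, we show that finiteness lets three of
them express an intersection. The argument is a form of the cycle reversal used in
\cite{CKV90,ILS14}.

\paragraph{Expressing Horn rules.}
A \emph{rule} is an inclusion
$$e(X_1\cap\cdots\cap X_k)\subseteq Y,\qquad k\ge1,\quad
  e\in\{1,l,r,l^{-1},r^{-1}\},$$
between set variables. A \emph{solution} of a finite set $\cal H$ of rules consists
of a finite set $I$, permutations $l,r$ of $I$, and a subset of $I$ for each
variable, such that all rules hold. By naming intermediate intersections with fresh
variables, we may assume that each rule has the form $e(X)\subseteq Y$ or
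$X\cap Y\subseteq Z$. Regard $l$, $r$ and all variables as features, and build a
set $\Sigma_{\cal H}$ of PFDs as follows, where $g$ ranges over $\{l,r\}$.
\begin{enumerate}
\item Include $l\to\id$ and $r\to\id$.
\item Translate $X\subseteq Y$ to $Y\to X$, translate $g(X)\subseteq Y$ to
$Y\to g.X$, and translate $g^{-1}(X)\subseteq Y$ to $g.Y\to X$.
\item For each rule $X\cap Y\subseteq Z$, take a fresh feature $m$ and include
$$m.X\to X,\qquad Z\to m.Y,\qquad Z\to m.Z.$$
\end{enumerate}
Consider a dual structure satisfying $\Sigma_{\cal H}$. By step 1, $l^*$ and $r^*$
are surjective partial functions on a finite set, hence permutations. The PFDs of
step 2 then state the corresponding rules for the sets $[X]$ and $[Y]$. Those of
step 3 state that
$$[X]\subseteq m^*([X]),\qquad m^*([Y])\subseteq[Z],\qquad
  m^*([Z])\subseteq[Z].$$
Since $[X]$ is finite, the first inclusion forces $m^*$ to be defined on all of
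$[X]$ and to permute it. Let $v\in[X]\cap[Y]$. The other two inclusions put every
positive iterate of $v$ under $m^*$ in $[Z]$, and one of these iterates is $v$. So
$[X]\cap[Y]\subseteq[Z]$.

Conversely, given a solution, put $l^*=l$ and $r^*=r$. Let $X^*$ be the identity
restricted to $X$, so that $[X]=X$. In step 3, let $m^*$ also be the identity
restricted to $X$. The three inclusions become $X\subseteq X$,
$X\cap Y\subseteq Z$ and $X\cap Z\subseteq Z$, all of which hold. This proves the
following.

\begin{lemma}\label{l:rules}
In every dual structure satisfying $\Sigma_{\cal H}$, the maps $l^*,r^*$ and the
sets $[X]$ form a solution of $\cal H$. Every solution arises in this way.
\end{lemma}

\paragraph{Simulating a machine.}
The rest is a standard encoding of alternation by Horn rules. Every language in
EXPTIME is accepted by an alternating Turing machine using polynomial space
\cite{CKS81}. We may assume that all computations halt, that the head stays within
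cells $1,\ldots,N$, and that each nonhalting configuration has an $l$-successor and
an $r$-successor, given by transition functions $\delta_l$ and $\delta_r$.

The variable $Q_{s,i}$ stands for state $s$ with the head on cell $i$, and
$T_{i,a}$ for symbol $a$ in cell $i$. Further variables are $\mathit{Init}$, $W$
(accepting), $L_g$ (being a $g$-successor) and $W_g$ (having an accepting
$g$-successor). For a given input, $\cal H$ consists of the following rules.
\begin{enumerate}
\item Start the computation with $\mathit{Init}\subseteq X$, for each variable $X$
of the form $Q_{s,i}$ or $T_{i,a}$ that is true of the initial configuration.
\item For nonhalting $s$ with $\delta_g(s,a)=(s',a',d)$ and $1\le i+d\le N$, make a
move with
$$g(Q_{s,i}\cap T_{i,a})\subseteq Y\qquad
  \mbox{for }Y\in\{Q_{s',i+d},\,T_{i,a'},\,L_g\}.$$
For nonhalting $s$ and $j\ne i$, copy the tape with
$g(Q_{s,i}\cap T_{j,a})\subseteq T_{j,a}$.
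\item Propagate acceptance with $g^{-1}(L_g\cap W)\subseteq W_g$ and with
$$Q_{s,i}\subseteq W,\qquad Q_{s,i}\cap W_g\subseteq W,\qquad
  Q_{s,i}\cap W_l\cap W_r\subseteq W$$
for accepting, existential and universal states $s$, respectively.
\end{enumerate}
In a solution, say that a point \emph{represents} a configuration if it lies in all
the $Q$- and $T$-variables true of it. If $v$ represents a reachable nonhalting
configuration, then $g(v)$ lies in $L_g$ and represents the $g$-successor. By
induction from the leaves of the computation tree, every point representing a
reachable accepting configuration lies in $W$. So if the input is accepted, every
solution has $\mathit{Init}\subseteq W$.

If the input is rejected, let $I$ be the set of nodes of the finite computation
tree. The map sending each inner node to its $g$-child is injective; extend it to a
permutation $g$ of $I$. Let $\mathit{Init}$ contain just the root, and give the
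other variables their stated meanings. The rules apply $g$ only to inner nodes and
$g^{-1}$ only to $g$-children, so they all hold, while
$\mathit{Init}\not\subseteq W$. By Lemmas~\ref{l:dual} and~\ref{l:rules}, the input
is accepted if and only if $\Sigma_{\cal H}$ finitely implies
$W\to\mathit{Init}$.

\paragraph{Reducing to two features.}
Let $f_1,\ldots,f_k$ be the features used. Take new features ${\sf a},{\sf b}$, let
$\varphi$ substitute ${\sf a}^i.{\sf b}$ for $f_i$, and replace each PFD $p\to q$
by ${\sf b}.\varphi(p)\to{\sf b}.\varphi(q)$. In any interpretation, the paths
$\varphi(f_i)$ map the image of $\sf b$ into itself. The new PFD holds exactly when
the old one holds on this image, with $f_i$ read as $\varphi(f_i)$. So a
countermodel of the new input gives one of the old input that is no larger.

Conversely, every interpretation $\Delta$ of $f_1,\ldots,f_k$ arises as such an
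image. Take the domain $\Delta\times\mathbb{Z}_{k+1}$ with
$(x,i).{\sf a}=(x,i+1)$ and $(x,i).{\sf b}=(x.f_i,0)$, where $f_0=\id$. All the
translations take polynomial time, so with Theorem~\ref{t:upper} we obtain the
following.

\begin{theorem}\label{t:hard}
Finite implication for unary PFDs over tree schemas is EXPTIME-complete. It is
EXPTIME-hard already for concept-free PFDs over two features.
\end{theorem}

This hardness is due to finiteness. For concept-free unary PFDs, the closure
characterization of unrestricted implication \cite{W92,IW94} says that $p\to q$ is
implied exactly when $q$ lies in the set $K$ of paths reachable from $p$ by steps
$u\Rightarrow u.f$ and $u.p'\Rightarrow u.q'$, where $p'\to q'$ is a premise. (The
steps are sound, and two copies of the tree of all paths, glued along $K$, satisfy
the premises and refute $p\to q$ for every $q\notin K$.) This is pushdown
reachability, which is in PTIME \cite{BEM97}.

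\section{Size of Countermodels}

The counting in Section~\ref{s:dec} gives doubly exponential dual structures, and
the third exponential comes from the passage to $2^I$. We show that it cannot be
avoided. The idea is to treat a \emph{pair} of objects as a memory with doubly
exponentially many cells. The cell $u$ records whether the pair agrees on the path
$u.H$, and the premises allow any one cell to be overwritten without changing the
others.

Fix $n\ge1$, and let $M=2^{n+2}-1$ and $E=\{l,r,l^{-1},r^{-1}\}$. A word over $E$
is \emph{reduced} if no letter is adjacent to its inverse. Below, $0\le i,j\le n+1$,
$b\in\{0,1\}$ and $e\in E$.
\begin{enumerate}
\item Count the letters of a reduced word in binary. The variable $C_{j,b}$ says
that bit $j$ of the length is $b$, the variable $K_j$ says that $j$ is its lowest
zero bit, and $N_e$ says that $e$ may be prefixed. With two more variables $H$ and
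$O$, let $\cal H$ consist of
\begin{gather*}
H\subseteq C_{j,0},\qquad H\subseteq N_e,\qquad
C_{0,1}\cap\cdots\cap C_{j-1,1}\cap C_{j,0}\subseteq K_j,\\
e(N_e\cap K_j\cap C_{i,b})\subseteq C_{i,b}\quad\mbox{for }i>j,
\end{gather*}
and $e(N_e\cap K_j)\subseteq Y$ for each $Y$ among $O$, $C_{j,1}$, the $C_{i,0}$
with $i<j$, and the $N_{e'}$ with $e'\ne e^{-1}$.
\item Take fresh features $S_0,S_1,c_0,c_1$. Let $\Sigma_n$ consist of
$\Sigma_{\cal H}$ and
\begin{align}
h.S_b&\leftrightarrow S_b\qquad\mbox{for }h\in\{l,r,c_0,c_1\},\label{e:keep}\\
c_b.H&\leftrightarrow S_b,\label{e:write}\\
c_b.O&\leftrightarrow O.\label{e:frame}
\end{align}
The query is $S_0\to S_1$.
\end{enumerate}

\paragraph{A countermodel exists.}
Let $I$ consist of the reduced words of length at most $M$ and two further points
$s_0,s_1$. For $g\in\{l,r\}$, left multiplication by $g$ in the free group is a
partial injection on these words. Extend it to a permutation of $I$ fixing $s_0$
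and $s_1$. Let $H$ contain only the empty word and $O$ all the other words, and let
$C_{j,b}$, $K_j$ and $N_e$ be the sets of words described in step 1. Words in $K_j$
are shorter than $M$, so $e$ sends each $w\in N_e\cap K_j$ to $ew$. We thus have a
solution of $\cal H$, and Lemma~\ref{l:rules} turns it into a dual structure.

Let $S_b^*$ be the identity on $\{s_b\}$. Let $c_b^*$ send the empty word to $s_b$
and fix all other points. Then (\ref{e:keep})--(\ref{e:frame}) hold and
$[S_1]\not\subseteq[S_0]$. By Lemma~\ref{l:dual}, there is a countermodel.

\paragraph{Every countermodel is large.}
Let $D$ be a countermodel with domain $\Delta$. The features $l,r$ are injective,
hence permutations, and their inverses are positive powers of them. So words over
$E$ may be used as paths, both in $D$ and in $D^*$.

In any solution of $\cal H$, consider a reduced word $w$ of length at most $M$,
read as a composite of permutations. By induction on $|w|$, the set $w(H)$ is
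contained in the sets $C_{j,b}$ that describe $|w|$, in every $N_e$ for which $ew$
is reduced, and in $O$ if $w$ is nonempty. By Lemmas~\ref{l:dual}
and~\ref{l:rules} this applies to $D^*$, and gives $[w.H]\subseteq[O]$ for nonempty
$w$. Hence $D$ satisfies $O\to w.H$ for these $w$.

By (\ref{e:frame}), $c_b$ induces a well-defined injection on the finite set of
$O$-classes. Some positive power $d_b$ of $c_b$ therefore satisfies $x.d_b.O=x.O$
for all $x$. Consequently,
\begin{equation}\label{e:others}
x.d_b.w.H=x.w.H\qquad\mbox{for all $x$ and all reduced $w$ with }1\le|w|\le M.
\end{equation}

Call a pair of objects a \emph{witness} if it agrees on $S_0$ but not on $S_1$. A
witness exists, since the query fails. By (\ref{e:keep}), applying $l$, $r$, $c_0$
or $c_1$ to both members of a witness gives a witness. The same then holds for
$l^{-1}$ and $r^{-1}$. Using (\ref{e:write}) at the last letter of $d_b$, we see
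that applying $d_b$ to a witness gives a pair that agrees on $H$ if and only if
$b=0$.

Let $U$ be the set of words over $\{l,r\}$ of length $2^n+1$, and let $u\in U$.
Applying $u.d_b.u^{-1}$ to a witness gives a witness that agrees on $u.H$ if and
only if $b=0$. For every other $v\in U$, the word $u^{-1}v$ reduces to a nonempty
word of length at most $2^{n+1}+2\le M$. So (\ref{e:others}) gives, for all $x$,
$$(x.u.d_b.u^{-1}).v.H=(x.u).(u^{-1}v).H=x.v.H.$$
Thus the cell $u$ has been overwritten and the other cells are unchanged. Treating
the cells one at a time, we obtain for every $U'\subseteq U$ a pair that agrees on
$u.H$ for $u\in U'$ and disagrees for $u\in U\setminus U'$. These pairs are
distinct, so $|\Delta|^2\ge2^{|U|}=2^{2^{2^n+1}}$. The reduction to two features in
Section~\ref{s:hard} preserves both the existence of a countermodel and this bound.
We conclude that three exponentials are needed in Theorem~\ref{t:upper}.

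\begin{theorem}
For each $n\ge1$ one can construct, in time polynomial in $n$, concept-free unary
premises and a unary query over two features that have a finite countermodel, but
none with fewer than $2^{2^{2^n}}$ objects.
\end{theorem}

\section{Undecidability}

Finally, we show that neither condition on tree schemas can be dropped, although
schemas have no Boolean constructors. We borrow two devices from \cite{TW14}:
cycles of keys force bijections, and a PFD on a common superclass forces two such
bijections to coincide. In place of tilings we use groups, encoded on three copies
of a set in the manner of Dowling geometries \cite{Dow73}.

By a theorem of Slobodskoi \cite{Slo81}, no algorithm decides, given a finite group
presentation and a word, whether the word is trivial in every finite quotient of
the group. Introducing symbols for inverses and for prefixes of the relators and of
the word puts this problem in the following form. We are given a finite set
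$\Gamma$ of symbols, two of which are $1$ and $t$, and a set
$T\subseteq\Gamma^3$ containing $(a,1,a)$ and $(1,a,a)$ for all $a\in\Gamma$. A
\emph{realization} is a map $h$ from $\Gamma$ to a finite group with
$h(a)h(b)=h(c)$ for all $(a,b,c)\in T$; in particular $h(1)=1$. The question is
whether $h(t)=1$ in every realization.
\begin{enumerate}
\item Take seven concept names, with $A_i\dls B_{ij}$, $A_j\dls B_{ij}$ and
$B_{ij}\dls R$ for $1\le i<j\le3$.
\item Declare at $R$ a feature $f_\tau$ with range $A_3$ for each $\tau\in T$,
features $u_1,u_2$ with ranges $A_1,A_2$, and a feature $y$ with range $R$.
\item Add the keys $A_i:f_\tau\to\id$ for all $i$ and $\tau$, and
$A_3:u_i\to\id$ for $i=1,2$.
\item For $\tau=(a,b,c)$ and $\tau'=(a',b',c')$ in $T$, add the PFD
$f_\tau\to f_{\tau'}$ on $B_{12}$ if $a=a'$, on $B_{23}$ if $b=b'$, and on $B_{13}$
if $c=c'$.
\item Write $f=f_{(1,1,1)}$ and $g=f_{(t,1,t)}$. Add the premise
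$A_2:f.y\to g.y$. The query is $A_1:f.y\to g.y$.
\end{enumerate}

Suppose that $h(t)=1$ in every realization, and consider a finite model of the
schema and premises. By step 3, the three sets $A_i$ have equal size and each
$f_\tau$ maps each of them bijectively onto $A_3$. Matching objects with equal
$f_\tau$-values gives bijections $A_1\to A_2$, $A_2\to A_3$ and $A_1\to A_3$. For
$\tau=(a,b,c)$, step 4 shows that these depend only on $a$, on $b$ and on $c$,
respectively. Call them $\alpha_a$, $\beta_b$ and $\gamma_c$. Composing from left to
right, we have $\alpha_a\beta_b=\gamma_c$, and in particular
$\alpha_a\beta_1=\gamma_a=\alpha_1\beta_a$ for every symbol $a$. Define a
permutation of $A_1$ by $h(a)=\alpha_a\alpha_1^{-1}=\gamma_a\gamma_1^{-1}$. For
$(a,b,c)\in T$,
$$h(a)h(b)=\alpha_a\alpha_1^{-1}\,\alpha_1\beta_b\gamma_1^{-1}
          =\gamma_c\gamma_1^{-1}=h(c).$$
So $h$ is a realization, and therefore $\alpha_t=\alpha_1$. Every object of $A_1$
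thus shares both its $f$-value and its $g$-value with a single object of $A_2$. The
query now follows from the premise in step 5.

Conversely, let $h$ be a realization in a finite group $G$ with $h(t)\ne1$.
Enlarging $G$, assume $|G|\ge3$. Put $A_i=G\times\{i\}$ and $B_{ij}=A_i\cup A_j$,
and let $R=\Delta$ be the union of the $A_i$. Define $(x,j).u_i=(x,i)$ and, for
$\tau=(a,b,c)$,
$$(x,1).f_\tau=(xh(c),3),\quad (x,2).f_\tau=(xh(b),3),\quad (x,3).f_\tau=(x,3).$$
The keys hold. The pairs of distinct objects that agree on $f_\tau$ are
$\{(x,1),(xh(a),2)\}$, $\{(x,2),(xh(b),3)\}$ and $\{(x,1),(xh(c),3)\}$, so the PFDs
of step 4 hold. Let $y$ take one value on $(1,3)$ and a second value on all other
objects. The premise in step 5 holds because $f$ and $g$ coincide on $A_2$. For
$x\notin\{1,h(t)^{-1}\}$, the objects $(x,1)$ and $(h(t)^{-1},1)$ agree on $f.y$
but not on $g.y$. This is a countermodel.

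To trade multiple inheritance for redeclaration, make $R$ the only parent of each
$A_i$. For each deleted constraint $A_i\dls B$, take a fresh feature $m$ and add
$$A_i\dls\forall m.A_i,\qquad R\dls\forall m.B,\qquad A_i:m\to\id.$$
In a finite model, $m$ permutes $A_i$ and maps it into $B$, so the deleted
constraint still holds. The countermodel above satisfies the new constraints with
$(x,j).m=(x,i)$. Both directions of the reduction are therefore preserved, and we
have the following.

\begin{theorem}
Finite implication for unary PFDs is undecidable over each of the following classes
of schemas:
\begin{enumerate}
\item schemas with a fixed acyclic hierarchy of seven names, each having at most
two parents, in which every feature is declared once;
\item schemas whose hierarchy is a root with six children, in which every feature
is declared at most twice.
\end{enumerate}
\end{theorem}

We have not classified individual hierarchies that are not forests. Note also that
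Theorem~\ref{t:upper} allows a non-unary PFD only as the query, since the passage
from $D$ to $D^*$ need not preserve a non-unary premise.

\end{document}
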